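# Detecting Critical Nodes with Pair Costs Needs a Nearly Logarithmic Budget Increase Unless SAT Has Randomized Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CRITICAL NODE PROBLEM asks for $k$ nodes of an $n$-node graph whose deletion leaves the fewest connected pairs. With $O(k\log n)$ deletions, linear programming comes within a factor of two of the optimum, even when the pairs carry costs. We prove two lower bounds, assuming that SAT has no randomized subexponential algorithms. Fix $\varepsilon>0$. With pair costs in $\{0,1\}$, no polynomial-time algorithm that deletes $k(\log n)^{1-\varepsilon}$ nodes has any multiplicative guarantee. In particular, undirected NODE MULTICUT cannot be approximated within $(\log n)^{1-\varepsilon}$, which nearly matches the known $O(\log n)$ ratio. With unit costs, no polynomial-time algorithm that deletes $k(\log n)^{1/2-\varepsilon}$ nodes comes within a factor $n^{1-\varepsilon}$ of the optimum. Both bounds hold on bipartite graphs with fewer than $2n$ edges. Neither uses the Unique Games Conjecture or the Small Set Expansion Hypothesis.

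## 1. INTRODUCTION

In the CRITICAL NODE PROBLEM (CNP) of Arulselvan, Commander, Elefteriadou and Pardalos [3], we must delete $k$ nodes from a graph so that as few pairs as possible remain connected. More generally, each pair has a cost, which is paid if the pair stays connected [9].

The problem is motivated in [3] by vaccination, the jamming of communication networks, and transportation planning. Pair costs record which connections matter, such as the origins and destinations of traffic. In these settings a planner can often buy more deletions. The natural question is how many more an efficient algorithm needs in order to compete with the best set of $k$ nodes.

Some increase is unavoidable unless P = NP, because with unit costs the sets of objective value zero are the vertex covers. Exact and parameterized algorithms are studied in [1, 9, 18]. Algorithms that exceed the budget by a polylogarithmic factor appear in [4, 10]. Rounding a linear relaxation, as for multicut [13], needs only a factor $O(\log n)$; see also [25]. For the related problem of balanced vertex separators, semidefinite programming achieves $O(\sqrt{\log n})$ [12]. One might hope for the same improvement here. Indeed, the authors of [3] leave open whether there are better formulations than theirs.

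The published lower bounds that we know of are far smaller. Undirected multicut is hard to approximate within every constant under the Unique Games Conjecture [8, 17], and within $\Omega(\sqrt{\log\log n})$ under a stronger version of it [8]. Balanced separators and vertex expansion are hard within every constant under the Small Set Expansion Hypothesis [19, 24]. Recent preprints give constant-factor hardness for uniform sparsest cut [21] and treewidth [6]. We use none of these results.

Assuming that SAT has no randomized subexponential algorithms, we prove the following.

- With 0/1 pair costs, the budget must grow by a factor $(\log n)^{1-\varepsilon}$ (Theorem 1). For this version, no efficient method improves the exponent obtained from the linear relaxation of the formulation in [3].
- With unit costs, a factor $(\log n)^{1/2-\varepsilon}$ gives almost no control over the objective. Even if $k$ deletions can reduce every component to $n^\varepsilon$ nodes, it is hard to get every component below $n^{1-\varepsilon}$ nodes (Theorem 2).

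The nodes of our hard instances describe unordered lists of $T$ items, and an edge exchanges one item. A good solution freezes an item from a rare set $W$. This is cheap when few nodes offer to bring in a new item of $W$. The main observation is that, when no such set exists, even deleting a quarter of all nodes cannot freeze an item. The use of a rare set to single out a member of an unordered list comes from Raghavendra and Steurer [23]. The initial gap comes from Khot's quasi-random PCP [16]. Other tools are credited where they appear.

Section 2 defines the problem, states the complexity assumption and recalls the upper bound. Section 3 describes the construction and amplifies Khot's gap. Section 4 proves the two theorems, and Section 5 concludes.

## 2. PROBLEM DEFINITION

We study the following problem.

**CRITICAL NODE PROBLEM WITH PAIR COSTS**

INPUT: An undirected graph $G=(V,E)$ on $n$ nodes, an integer $k$, and a cost $c_{ij}\ge0$ for each pair of nodes.

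OUTPUT: A set $A\subseteq V$ with $|A|\le k$ that minimizes the total cost of the pairs connected in $G-A$.

The problem of [3] is the case $c\equiv1$. An algorithm has *budget factor* $g$ and *objective factor* $h$ if it deletes at most $gk$ nodes and pays at most $h$ times the optimum for budget $k$. NODE MULTICUT asks for the smallest set $A$ of objective value zero.

### 2.1. Computational Complexity

Our lower bounds use the following assumption, which is implied by the randomized Exponential Time Hypothesis.

**Assumption (H).** There is an $\eta_0>0$ such that no bounded-error randomized algorithm decides SAT instances of size $s$ in time $2^{O(s^{\eta_0})}$.

We start from the following theorem.

**Theorem K** (Khot [16]; see also the statement in [2]). *For every $\eta>0$ there are an integer $d=\Theta(\eta^{-1}\log\eta^{-1})$ and a bounded-error randomized reduction with the following properties. Given a SAT instance of size $s$, it runs in time $2^{O(s^\eta)}$ and produces a set $\Pi$ and a list of $d$-tuples $Q$ over $\Pi$. Each coordinate of a random $Q$ is uniform on $\Pi$.*

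- *YES case. If the instance is satisfiable, some $\Pi_0\subseteq\Pi$ of size $|\Pi|/2$ has $\Pr[Q\subseteq\Pi_0]\ge(1-O(1/d))2^{1-d}$.*
- *NO case. Otherwise, every $\Pi_*\subseteq\Pi$ of size $|\Pi|/2$ has $\Pr[Q\subseteq\Pi_*]\le2^{-d}+2^{-20d}$.*

Throughout, $\eta$ is a small constant and $N=2^{O(s^\eta)}$ is an upper bound on the size of this output. The terms "YES case" and "NO case" always refer to Theorem K. Constants may depend on $\eta$ and $\varepsilon$.

A *set system* $\mathcal S$ on a finite set $U$ of points is a list of pairs $(u,e)$ with $u\in e\subseteq U$. Repetitions are allowed, and we require that $u$ be uniform on $U$ for a random entry. For $A\subseteq U$, put
$$\mu(A)=|A|/|U|,\qquad \operatorname{hit}(A)=\Pr[e\cap A\neq\emptyset],\qquad \partial A=\operatorname{hit}(A)-\mu(A).$$
Let $\operatorname{cut}(A)$ be the probability that $e$ meets both $A$ and $U\setminus A$. Since $e\subseteq A$ implies $u\in A$, we have $\operatorname{cut}(A)\ge\partial A\ge0$.

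Regard Khot's list as a set system, with $u$ the first coordinate of $Q$. Put $b=\frac12-\frac32\,2^{-d}$ and $\gamma=2^{-d-2}$. For small $\eta$, taking complements in Theorem K gives
$$\text{YES: some }S\text{ has }\mu(S)=\tfrac12\text{ and }\partial S\le b; \tag{1}$$
$$\text{NO: every }A\text{ has }\partial A\ge b+\gamma-d\,\bigl|\mu(A)-\tfrac12\bigr|. \tag{2}$$
To obtain (2) for sets of arbitrary size, note that adding or removing points of total measure $y$ changes $\partial A$ by at most $dy$.

### 2.2. Integer Programming Formulation

With pair costs, the linear relaxation of the formulation in [3] is
$$\begin{aligned}\text{Minimize }\ &\textstyle\sum_{i<j}c_{ij}u_{ij}\\ \text{s.t. }\ &u_{ij}+v_i+v_j\ge1 &&\text{for all }ij\in E,\\ &u_{ij}+u_{jl}-u_{il}\le1 &&\text{for all distinct }i,j,l\in V,\\ &\textstyle\sum_i v_i\le k,\quad u_{ij}=u_{ji}\in[0,1],\quad v_i\in[0,1].\end{aligned}$$
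The following bound is standard. We include it for comparison, using the rounding of Călinescu, Karloff and Rabani [7].

**Proposition 1.** *This relaxation can be rounded in randomized polynomial time with budget factor $O(\log n)$ and objective factor $2$.*

*Proof.* Give node $i$ the length $4v_i$. Let $\ell(i,j)$ be the least length of an $i$–$j$ path, counting its ends. The constraints give $1-u_{ij}\le\ell(i,j)/2$.

Choose a random order of $V$ and a uniform $\rho\in(0,\frac12)$. The *center* of a node $x$ is the first $i$ with $\ell(i,x)-4v_x\le\rho$. Delete $x$ if $\ell(i,x)>\rho$ for this $i$.

Adjacent survivors have the same center, since the center of either one qualifies for the other. Thus connected pairs have $\ell(i,j)<1$, and hence $u_{ij}>\frac12$. This proves the objective factor.

The $j$th closest node to $x$ causes its deletion only if it precedes the $j-1$ closer nodes and $\rho$ lies in an interval of length $4v_x$. This has probability at most $8v_x/j$. The expected number of deletions is therefore at most $8k(1+\ln n)$. ∎

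## 3. CONSTRUCTING HARD INSTANCES

A *tag list* $\mathcal J$ is a list of $T$-tuples of symbols, called tags, that is invariant under permuting the coordinates. An *item* is a pair consisting of a point and a tag. We write $\tau+a$ for the multiset $\tau$ with the item $a$ added. Figure 1 gives our construction.

```
procedure ExchangeGraph(S, J)
1  for each (u_1,...,u_T) in U^T, each entry (w_1,...,w_T) of J,
            and each entry (u,e) of S do
2     create a node whose core is the multiset
            τ = {(u_1,w_1),...,(u_T,w_T)}
3     let it own τ + (u',w') for every u' in e and every tag w'
4  end for
5  join two nodes if they own a common multiset
end procedure
```

FIGURE 1. The graph $G(\mathcal S,\mathcal J)$.

If there is only one tag, items are simply points, and we write $G_T(\mathcal S)$. In a uniformly random node, the $T$ items of the core are exchangeable, and the entry $(u,e)$ is independent of them.

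We use the construction twice. In this section, with $T$ constant, it turns the small gap in (1)–(2) into an arbitrarily large one (Lemma 4). From that gap we obtain the set system of Lemma 5. In Section 4 we apply the construction to this system, with $T$ large.

We first need an inequality for products. Let $\mathbf e=(e_1,\dots,e_r)$ be the sets of $r$ independent entries of a set system. For $x\in U^r$ put $\operatorname{dist}(x,\mathbf e)=|\{j:x_j\notin e_j\}|$, and let
$$\operatorname{Ball}(\mathbf e,m)=\{x\in U^r:\operatorname{dist}(x,\mathbf e)\le m\}.$$
Given $\omega\in(0,1)$ and $F:U^r\to[0,\infty)$, define
$$MF(\mathbf e)=\max_x\ \omega^{\operatorname{dist}(x,\mathbf e)}F(x).$$
We write $\|X\|_p=(\mathbb E X^p)^{1/p}$, also for $p=-1$, with $\|0\|_{-1}=0$. The next lemma is the usual tensorization argument for infimal convolution inequalities [5, 20].

**Lemma 1.** *Let $(p,p')$ be $(1,2)$ or $(-1,1)$. Suppose that $\|\max_{x\in e}F(x)\|_p\ge\kappa\|F\|_{p'}$ for all $F:U\to[\omega,1]$. Then $\|MF\|_p\ge\kappa^r\|F\|_{p'}$ for all $r$ and all $F:U^r\to[0,\infty)$.*

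*Proof.* The case $F=0$ is trivial. For $r=1$, scale so that $\max F=1$. Then $MF(e)=\max_{x\in e}\max(F(x),\omega)$, and we apply the hypothesis to $\max(F,\omega)$.

For $r>1$, put $H(y)=\|F(\cdot,y)\|_{p'}$. For every $y\in U$ we have
$$MF(\mathbf e',e_r)\ge\omega^{\operatorname{dist}(y,e_r)}\,M(F(\cdot,y))(\mathbf e').$$
Take $\|\cdot\|_p$ over $\mathbf e'$, apply induction, and maximize over $y$. This gives $\|MF(\cdot,e_r)\|_p\ge\kappa^{r-1}MH(e_r)$. Now take $\|\cdot\|_p$ over $e_r$ and apply the case $r=1$. ∎

**Lemma 2.** *For every $C\ge10$ there are constants $\alpha,\beta$ with $0<\sqrt\alpha\le\beta\le1/C$, and a set system $\mathcal S_1$ computable in time $N^{O(1)}$, with the following properties.*

- *YES: some $W$ has $\mu(W)=\alpha$ and $\operatorname{hit}(W)\le\beta\sqrt\alpha$.*
- *NO: every $B$ with $\mu(B)\le\frac12$ has $\operatorname{cut}(B)\ge C\beta\sqrt{\mu(B)}$.*

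*Proof.* Put $\vartheta=\gamma/d^2$, let $\lambda>0$ be a small rational, and put $\omega=1/(1+\lambda)$. Modify Khot's system by keeping $e=Q$ with probability $\lambda\vartheta$ and using $e=\{u\}$ otherwise. Here and below, rational probabilities are realized by repeating entries.

Let $\mu(A)=p$, and let $\partial A$ refer to Khot's original system. In the modified system,
$$R(A):=\frac{\mathbb E\max_{e}(1+\lambda1_A)}{\|1+\lambda1_A\|_2}=\frac{1+\lambda p+\lambda^2\vartheta\,\partial A}{\sqrt{(1+\lambda p)^2+\lambda^2p(1-p)}}.$$
With $y=|p-\frac12|$, we get, uniformly in $A$,
$$R(A)^2=1+\lambda^2\bigl(2\vartheta\,\partial A+y^2-\tfrac14\bigr)+O(\lambda^3).$$
For the set $S$ in (1), the expression in parentheses is at most $2\vartheta b-\frac14<0$. In the NO case, (2) and the inequality $y^2-2\vartheta dy\ge-\vartheta^2d^2$ show that it is at least $2\vartheta b-\frac14+\vartheta\gamma$. We can therefore fix $\lambda$ and constants $\kappa_0<\min(1,\kappa)$ so that $R(S)\le\kappa_0$ in the YES case, and $R(A)\ge\kappa$ for all $A$ in the NO case.

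Let $r$ be a large constant. The system $\mathcal S_1$ has point set $\Pi^r$, and its random entry is of one of two equally likely kinds.

1. Draw $r$ entries $(u_j,e_j)$ of the modified system and an independent $m\in\{0,\dots,r\}$ with $\Pr[m\ge j]=\omega^j$. Use the point $(u_1,\dots,u_r)$ and the set $\operatorname{Ball}(\mathbf e,m)$.
2. Draw independent uniform $x,x'\in\Pi^r$. Use the point $x$ and the set $\{x,x'\}$.

A set of the first kind meets $B$ with probability $\|M1_B\|_1$.

*NO case.* A function $F:\Pi\to[\omega,1]$ is proportional to $1+\lambda f$ for some $f$ with values in $[0,1]$. Write $f=\int_0^11_{\{f>t\}}\,dt$. The maximum over $e$ commutes with this integral, and the 2-norm is convex. So the hypothesis of Lemma 1 holds with exponents $(1,2)$ and constant $\kappa$. For $\mu(B)=p\le\frac12$ we obtain
$$\operatorname{cut}(B)\ge\tfrac12(\kappa^r\sqrt p-p)+p(1-p)\ge\tfrac12\kappa^r\sqrt p.$$

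*YES case.* Let $\nu(x)$ count the coordinates of $x$ that lie in $S$, and put $F=(1+\lambda)^\nu$. Both $F$ and $MF$ factor over the coordinates, so $\|MF\|_1=R(S)^r\|F\|_2$.

Put $\alpha_j=\Pr[\operatorname{Bin}(r,\frac12)\ge j]$, and choose $j$ to maximize $\alpha_j(1+\lambda)^{2j}$. This choice does not depend on the instance. Let $\alpha=\alpha_j$ and $W=\{x:\nu(x)\ge j\}$. Then $\|F\|_2^2\le(r+1)\alpha(1+\lambda)^{2j}$ and $1_W\le(1+\lambda)^{-j}F$. Hence
$$\alpha\le\|M1_W\|_1\le\kappa_0^r\sqrt{(r+1)\alpha}.$$
Put $\beta=2\kappa_0^r\sqrt{r+1}$. Then $\sqrt\alpha\le\beta$ and $\operatorname{hit}(W)\le\frac12\|M1_W\|_1+\alpha\le\beta\sqrt\alpha$.

For large $r$ we have $\beta\le1/C$ and $\frac12\kappa^r\ge C\beta$, as required. ∎

The square root in Lemma 2 matches the following property of symmetric functions.

**Lemma 3.** *Let $f:U^t\to\{0,1\}$ be symmetric. For $\tau\in U^{t-1}$ put $p(\tau)=\mathbb E_uf(\tau,u)$. Then $\operatorname{Var}f\le\sqrt t\ \mathbb E\sqrt{p(1-p)}$.*

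*Proof.* Put $f_j=\mathbb E[f\mid x_1,\dots,x_j]$ and $\Delta_j=f_j-f_{j-1}$. Then $\operatorname{Var}f=\sum_j\mathbb E[f\Delta_j]$.

Fix $x_1,\dots,x_{j-1}$. The functions $\mathbb E[f\mid x_1,\dots,x_{j-1},x_i]-f_{j-1}$, for $j\le i\le t$, are projections of $f-f_{j-1}$ onto mutually orthogonal subspaces. By symmetry they have equal norms. Hence $(t-j+1)\,\mathbb E_{x_j}\Delta_j^2\le\frac14$.

Since $\Delta_j$ has mean zero in $x_j$, the Cauchy–Schwarz inequality in that variable gives
$$\mathbb E[f\Delta_j]\le\frac{\mathbb E\sqrt{p(1-p)}}{2\sqrt{t-j+1}}.$$
Summing over $j$ proves the lemma. ∎

We now obtain a large gap for vertex expansion. Under the Small Set Expansion Hypothesis, gaps of this kind are known [19, 24].

**Lemma 4.** *For every $C\ge2$ there are a constant $\varphi\in(0,\frac1{2C}]$ and a set system $\mathcal S_2$, with one entry per point and computable in time $N^{O(1)}$, with the following properties.*

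- *YES: some $S$ has $\mu(S)\ge\frac12$ and $\operatorname{hit}(S)\le\frac12+\varphi$.*
- *NO: every $A$ has $\partial A\ge C\varphi\min(\mu(A),1-\mu(A))$.*

*Proof.* Apply Lemma 2 with $8C$ in place of $C$, and put $\varphi=2\beta\sqrt\alpha$. Let $T$ be least with $(1-\alpha)^T\le\frac12$. Then $T+1\le2+(\ln2)/\alpha\le1/\alpha$.

The points of $\mathcal S_2$ are the nodes of $G_T(\mathcal S_1)$, and each node is paired with its closed neighborhood. Thus $\partial A$ is the fraction of nodes that lie outside $A$ and have a neighbor in $A$.

*YES case.* Let $S$ consist of the nodes whose core meets $W$. Then $\frac12\le\mu(S)\le\frac12+\alpha$. A node outside $S$ with a neighbor in $S$ must have $e\cap W\ne\emptyset$. So $\operatorname{hit}(S)\le\frac12+\alpha+\beta\sqrt\alpha\le\frac12+\varphi$.

*NO case.* Let $f$ be the indicator of the multisets owned by nodes of $A$. It is a symmetric function of $T+1$ points. A node that owns multisets with both values of $f$ lies outside $A$ and has a neighbor in $A$. Apply Lemma 2 to each set $\{u:f(\tau,u)=1\}$ or its complement, and then apply Lemma 3:
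$$\partial A\ge8C\beta\,\mathbb E\sqrt{p(1-p)}\ge8C\beta\sqrt\alpha\,\operatorname{Var}f=4C\varphi\operatorname{Var}f.$$
A random node owns $\tau+u$, which consists of $T+1$ independent uniform points. Therefore $\mu(A)\le\mathbb Ef\le\mu(A)+\partial A$.

Put $m=\min(\mu(A),1-\mu(A))$. If $\partial A\ge m/2$, the claim follows from $C\varphi\le\frac12$. Otherwise $\min(\mathbb Ef,1-\mathbb Ef)\ge m/2$. Then $\operatorname{Var}f\ge m/4$, and the claim follows from the display. ∎

The last lemma of this section supplies the rare set. In the YES case it is met little more often than its size requires. In the NO case even much smaller sets are met almost always.

**Lemma 5.** *Fix $\varepsilon\in(0,\frac14)$. For every sufficiently large $T$, one can compute in time $N^{O(\log T)}$ a set system $\mathcal S_3$ on a set $U$, with $|\mathcal S_3|=|U|\ge T^5$, that has the following properties.*

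- *YES: some $W$ has $\mu(W)\ge T^{-1+\varepsilon}$ and $\operatorname{hit}(W)\le T^{-1+3\varepsilon}$.*
- *NO: every $B$ with $\mu(B)\ge T^{-4}$ has $\operatorname{hit}(B)\ge1-1/T$.*

*Proof.* Put $L=4/\varepsilon$ and apply Lemma 4 with $C=60L^2$. Let
$$\sigma=L\varphi\le\frac1{120L},\qquad r=\left\lceil\frac{(1-2\varepsilon)\ln T}{2\sigma^2}\right\rceil.$$
An entry of $\mathcal S_3$ is obtained from $r$ entries $(u_j,e_j)$ of $\mathcal S_2$. Its point is $(u_1,\dots,u_r)$ and its set is $\operatorname{Ball}(\mathbf e,\varphi r)$. We have $|U|\ge2^r\ge T^5$.

*YES case.* Let $W$ consist of the points with at least $(\frac12+\sigma)r$ coordinates in $S$. The relative entropy of a coin of bias $\frac12+\sigma$ from a fair coin is at most $2\sigma^2(1+4\sigma^2)\le2\sigma^2(1+\varepsilon)$. The standard lower bound on binomial tails gives
$$\mu(W)\ge e^{-2\sigma^2(1+\varepsilon)r-O(\log r)}\ge T^{-1+\varepsilon}.$$
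If the ball meets $W$, then at least $(\frac12+\sigma-\varphi)r$ of the sets $e_j$ meet $S$. By Hoeffding's inequality,
$$\operatorname{hit}(W)\le e^{-2(\sigma-2\varphi)^2r}\le T^{-(1-2\varepsilon)(1-2/L)^2}\le T^{-1+3\varepsilon}.$$

*NO case.* Put $\lambda=C\varphi/3\le\frac16$ and $\omega=e^{-\lambda}$. We verify the hypothesis of Lemma 1 for $\mathcal S_2$, with exponents $(-1,1)$ and $\kappa=1$.

A function with values in $[\omega,1]$ is proportional to $e^{-\psi}$, where $\psi$ has median $0$ and $|\psi|\le\lambda$. For a random entry $(u,e)$, let $\psi_-=\min_e\psi$ and $\Delta=\mathbb E[\psi(u)-\psi_-]$. Applying Lemma 4 to the sets $A_t=\{\psi\le t\}$ gives
$$\Delta=\int\partial A_t\,dt\ge3\lambda\int\min(\mu(A_t),1-\mu(A_t))\,dt=3\lambda\,\mathbb E|\psi|.$$
For $|y|\le\lambda$ we have $e^y\le1+y+\lambda|y|$. Also $\mathbb E|\psi_-|\le\mathbb E|\psi|+\Delta$. Hence
$$\mathbb Ee^{-\psi}\le1-\mathbb E\psi+\lambda\mathbb E|\psi|,\qquad \mathbb Ee^{\psi_-}\le1+\mathbb E\psi-(1-\lambda)\Delta+\lambda\mathbb E|\psi|.$$
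The product of these expectations is at most $\exp(2\lambda\mathbb E|\psi|-(1-\lambda)\Delta)\le1$. This is the required hypothesis.

Lemma 1 with $F=1_B$ now gives $\mathbb E\exp(\lambda\min_{x\in B}\operatorname{dist}(x,\mathbf e))\le1/\mu(B)$. Since $\lambda\varphi r=20\sigma^2r\ge5\ln T$, Markov's inequality gives $1-\operatorname{hit}(B)\le T^{-5}/\mu(B)$. ∎

## 4. HARDNESS OF DETECTING CRITICAL NODES

Fix a small $\varepsilon>0$. Let $G=G(\mathcal S_3,\mathcal J)$, where $T$ is large and $\mathcal J$ is any tag list of $T$-tuples. Let $n_0=|U|^{T+1}|\mathcal J|$ be its number of nodes, and put
$$k=\lfloor2T^{-1+3\varepsilon}n_0\rfloor,\qquad\text{so that}\qquad n_0/4\ge k\,T^{1-3\varepsilon}/8. \tag{3}$$
The next two lemmata describe what $k$ deletions achieve in the YES case and what survives $n_0/4$ deletions in the NO case.

**Lemma 6.** *In the YES case, one can delete at most $k$ nodes of $G$ so that the cores in each remaining component have an item in common.*

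*Proof.* Call an item *rare* if its point lies in $W$. Delete every node whose set $e$ meets $W$, and every node whose core has no rare item. The deleted fraction is at most $T^{-1+3\varepsilon}+\exp(-T^\varepsilon)\le2T^{-1+3\varepsilon}$.

Every multiset owned by a surviving node has exactly the rare items of that node's core. Adjacent survivors therefore have the same rare items, and they have at least one. ∎

Now fix a set $D$ of at most $n_0/4$ nodes. Call a core *good* if at most half of the nodes with that core lie in $D$. By Markov's inequality, a random node has a good core with probability at least $\frac12$. We write a random core as $\rho+a$, where $a$ is its last item.

**Lemma 7.** *In the NO case, each good core $\tau$ can be assigned a component $C(\tau)$ of $G-D$ so that the following hold.*

*(i) $C(\tau)$ contains at least a third of the nodes with core $\tau$.*

*(ii) Fix $\rho$, and draw $a,a'$ independently from the distribution of the last item given $\rho$. Then*
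$$\Pr[\rho+a\text{ and }\rho+a'\text{ are good, and }C(\rho+a)\ne C(\rho+a')]\le2T^{-4}.$$

*Proof.* Fix a good core $\tau$. At least half of the entries of $\mathcal S_3$ occur in a surviving node with core $\tau$. Their sets form a hypergraph on $U$.

We claim that this hypergraph has a component $U_\tau$ of measure at least $1-T^{-4}$. Otherwise, some union $B$ of its components satisfies $T^{-4}\le\mu(B)\le1-T^{-4}$. No hyperedge meets both $B$ and its complement, so $\operatorname{cut}(B)\le\frac12$. But Lemma 5 gives $\operatorname{cut}(B)\ge1-2/T$, a contradiction.

Two nodes with the same core and intersecting sets are adjacent. So all surviving nodes with core $\tau$ and $e\subseteq U_\tau$ lie in one component, which we call $C(\tau)$. They include every survivor with core $\tau$ whose entry $(u,e)$ has $u\in U_\tau$. These make up a fraction at least $\frac12-T^{-4}$ of the nodes with core $\tau$, which proves (i).

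For (ii), suppose both cores are good, the point of $a'$ lies in $U_{\rho+a}$, and the point of $a$ lies in $U_{\rho+a'}$. Then $\rho+a+a'$ is owned by a node of $C(\rho+a)$ and by a node of $C(\rho+a')$. The two components thus coincide. The point of each item is uniform and independent of the other item. Hence each of the two membership conditions fails with probability at most $T^{-4}$. ∎

To make the instances sparse, let $G'$ be obtained by subdividing each edge of $G$ once, and let $n$ be its number of nodes. Then $G'$ is bipartite and has fewer than $2n$ edges. Given a deletion set $D'$ in $G'$, replace each subdivision node in it by one of its two neighbors. This gives a set $D$ in $G$ with $|D|\le|D'|$, and nodes connected in $G-D$ are connected in $G'-D'$. It therefore suffices to analyze $G$ in the NO case.

### 4.1. Pair Costs

We can now prove the main theorem. Quasi-polynomial time means time $\exp((\log n)^{O(1)})$.

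**Theorem 1.** *Assume (H), and let $\varepsilon>0$. No randomized quasi-polynomial-time algorithm distinguishes the following two cases, even for bipartite graphs with fewer than $2n$ edges and pair costs in $\{0,1\}$.*

*(a) Some set of at most $k$ nodes has objective value zero.*

*(b) Every set of at most $k(\log n)^{1-\varepsilon}$ nodes has positive objective value.*

*Hence no such algorithm combines budget factor $(\log n)^{1-\varepsilon}$ with any finite objective factor, and none approximates* NODE MULTICUT *within $(\log n)^{1-\varepsilon}$.*

*Proof.* We prove the statement with $6\varepsilon$ in place of $\varepsilon$. Take $T=\lceil(\log N)^{1/\varepsilon}\rceil$ and $G=G_T(\mathcal S_3)$. In $G'$, give cost $1$ to each pair of original nodes with disjoint cores, and cost $0$ to all other pairs. In the YES case, Lemma 6 gives (a).

In the NO case, suppose that a set $D$ of at most $n_0/4$ nodes of $G$ has objective value zero. For each component $C$ of $G-D$, let $K(C)$ be the core of one fixed node of $C$. Every core in $C$ meets $K(C)$. In particular, every good core $\tau$ contains an item of $K(C(\tau))$. Define
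$$Z_\rho=\{a\in U:\ \rho+a\text{ is good and }a\in K(C(\rho+a))\}.$$
A random core is good with probability at least $\frac12$, and its items are exchangeable. Hence $\mathbb E\,\mu(Z_\rho)\ge1/(2T)$.

On the other hand, fix $\rho$ and let $a,a'$ be independent and uniform. If both lie in $Z_\rho$, then either $C(\rho+a)\ne C(\rho+a')$ or $a'\in K(C(\rho+a))$. Lemma 7 bounds the probability of the first event. The second has probability at most $T/|U|\le T^{-4}$. Therefore
$$\mu(Z_\rho)^2\le3T^{-4}\qquad\text{for every }\rho.$$
This contradicts $\mathbb E\,\mu(Z_\rho)\ge1/(2T)$. So every set of at most $n_0/4$ nodes has positive objective value.

It remains to compare the gap with the size. We have $n\le n_0^2$, so for large $s$,
$$\log n=O(T\log T\log N)\le T^{1+2\varepsilon}.$$
By (3), $n_0/4\ge k(\log n)^{1-6\varepsilon}$, which gives (b).

An algorithm running in time $\exp((\log n)^c)$, with $c\ge1$, would now decide SAT in randomized time $\exp(O(s^{2c\eta/\varepsilon}))$. Since $\eta$ can be arbitrarily small, this contradicts (H). ∎

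The conclusion also holds for the version of NODE MULTICUT in which terminals cannot be deleted. It suffices to attach a leaf to each original node and use the leaves as terminals.

### 4.2. Unit Costs

With unit costs, a frozen item must confine its component to a tiny part of the graph. We arrange this by taking the tags from the faces of a high-dimensional expander. Such complexes were recently used to construct vertex expanders in [11]. Ours is a variant of the coset complexes of Kaufman and Oppenheim [15]; see also [14]. We give the details because the dimension grows with the input.

Consider a simplicial complex whose maximal faces all have $T$ vertices. The *link graph* of a face is the weighted graph defined as follows. Choose a uniform maximal face containing the given face, and then two distinct random vertices of it outside the given face. We use the following form of Oppenheim's theorem [22].

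> Suppose that the link graphs of all faces with at most $T-2$ vertices, including the empty face, are connected. Suppose that those of the faces with exactly $T-2$ vertices have normalized second largest eigenvalue at most $\lambda_0$, where $0\le\lambda_0<1/T$. Then all these link graphs have normalized second largest eigenvalue at most $\lambda_0/(1-T\lambda_0)$.

**Lemma 8.** *Let $T\ge3$, let $q\ge256T^4$ be prime, and let $m$ be a positive multiple of $T$. There is a tag list $\mathcal J$, computable in time polynomial in its length, with the following properties.*

*(i) $q^{(T-1)m}\le|\mathcal J|/T!\le q^{Tm}$, and each tag occurs in at most $T!\,q^{T^2}$ entries.*

*(ii) For a random entry conditioned on $w_1,\dots,w_j$, where $j\le T-2$, every real function $F$ on tags satisfies*
$$\mathbb E[F(w_{j+1})F(w_{j+2})]\le(\mathbb EF(w_{j+1}))^2+\frac{\mathbb E[F(w_{j+1})^2]}{8T^2}.$$

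*Proof.* We work with matrices over $\mathbb F_q[t]/(t^m)$ indexed by $\mathbb Z_T$. Put $P(i,\ell)=t^\ell E_{i,i+\ell}$, where $E_{ij}$ is a matrix unit, and $X_i=\{I+aP(i,1):a\in\mathbb F_q\}$. For $J\subseteq\mathbb Z_T$, let $\Gamma_J$ be the group generated by the $X_i$ with $i\notin J$. Write $\Gamma=\Gamma_\emptyset$ and $\Gamma_i=\Gamma_{\{i\}}$.

For nonempty $J$, the group $\Gamma_J$ is a direct product of unitriangular groups:
$$\Gamma_J=I+\operatorname{span}_{\mathbb F_q}\{P(i,\ell):\ \ell\ge1,\ \{i,\dots,i+\ell-1\}\cap J=\emptyset\}.$$
Hence $\Gamma_J=\bigcap_{i\in J}\Gamma_i$ and $|\Gamma_i|=q^{T(T-1)/2}$.

Since $\Gamma\subseteq I+\operatorname{span}\{P(i,\ell):1\le\ell<m\}$, we have $|\Gamma|\le q^{Tm}$. For the lower bound, the commutator of $I+aP(i,\ell)$ and $I+P(i+\ell,\ell')$ is $I+aP(i,\ell+\ell')$ whenever $T$ divides none of $\ell$, $\ell'$ and $\ell+\ell'$. Induction with $\ell'\in\{1,2\}$ shows that $\Gamma$ contains $I+aP(i,\ell)$ whenever $T\nmid\ell$. Multiply one such element for each pair $(i,\ell)$ with $\ell<m$ and $T\nmid\ell$, in order of increasing $\ell$. Different coefficients give different products, as one sees at the least $\ell$ where they differ. Thus $|\Gamma|\ge q^{(T-1)m}$.

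The tags are the pairs $(i,z\Gamma_i)$ with $z\in\Gamma$. Each $z$ determines a distinct maximal face $\{(i,z\Gamma_i):i\in\mathbb Z_T\}$. Let $\mathcal J$ list all orderings of all these faces. This gives (i).

The maximal faces that contain $\{(i,z\Gamma_i):i\in J\}$ correspond to the elements of $z\Gamma_J$. Right multiplication by $X_i$ changes only the $i$th tag. The $X_i$ with $i\notin J$ generate $\Gamma_J$, so the link graph is connected whenever $|J|\le T-2$.

Suppose that $J$ omits exactly two indices. If they are not consecutive in $\mathbb Z_T$, their groups commute and the link graph is complete bipartite. Otherwise $\Gamma_J$ is the group of $3\times3$ unitriangular matrices. An element with superdiagonal $(a,x)$ and corner $y$ lies in the two cosets determined by $(x,y)$ and $(a,y-ax)$. The link graph is thus the incidence graph of points and nonvertical lines in $\mathbb F_q^2$. Its normalized second eigenvalue is $q^{-1/2}\le1/(16T^2)$.

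Oppenheim's theorem now bounds all the second eigenvalues by $1/(8T^2)$, which gives (ii). ∎

**Lemma 9.** *Let $\mathcal J$ be as in Lemma 8. In the NO case, deleting at most $n_0/4$ nodes from $G$ leaves a component with at least $\frac13(8T)^{-T}n_0$ nodes.*

*Proof.* We first discard cores that disagree with their neighbors. Fix $\rho$, and divide the items $a$ for which $\rho+a$ is good into classes according to $C(\rho+a)$. Choose a class of largest conditional probability, and let $y$ be the total probability of the other classes. Two independent items fall in different classes with probability at least $y^2$. By Lemma 7, $y\le\sqrt2\,T^{-2}$.

Let $\mathcal G$ consist of the good cores $\tau$ in which every item $a$ lies in the chosen class for $\tau-a$. Then $\Pr[\mathcal G]\ge\frac12-\sqrt2/T>\frac14$. Cores of $\mathcal G$ that differ in one item are assigned the same component.

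Next we prune. While some $\rho$ has $0<\Pr[\rho+a\in\mathcal G\mid\rho]<1/(4T)$, remove from $\mathcal G$ all cores containing $\rho$. By exchangeability, this removes probability at most $T\cdot\Pr[\rho]/(4T)$. Each $\rho$ is used at most once, so the total loss is at most $\frac14$. Hence $\mathcal G$ remains nonempty.

Choose a component $C$ assigned to a remaining core. Call a multiset $\xi$ *live* if it is contained in some $\tau\in\mathcal G$ with $C(\tau)=C$. Expose a random core one item at a time. We claim that if the first $j\le T-1$ items form a live multiset $\xi$, then the next item $a$ satisfies
$$\Pr[\xi+a\text{ is live}\mid\xi]\ge p_j:=\frac1{4T}-\frac{T-1-j}{8T^2}. \tag{4}$$

For $j=T-1$, this follows from the pruning and the agreement of neighboring cores. Let $j\le T-2$, and assume (4) for $j+1$. Let $A=\{a:\xi+a\text{ is live}\}$, and let $p>0$ be its probability given $\xi$. Let $a,a'$ be the next two items. If $\xi+a+a'$ is live, then both items lie in $A$. So $\Pr[a,a'\in A\mid\xi]\ge p\,p_{j+1}$.

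Now apply Lemma 8(ii) to $F(w)=\Pr_u[(u,w)\in A]$. This gives $\Pr[a,a'\in A\mid\xi]\le p^2+p/(8T^2)$. Comparing the two bounds and dividing by $p$ proves (4).

The empty multiset is live, and every $p_j$ is at least $1/(8T)$. So a random core is live with probability at least $(8T)^{-T}$. The result follows from Lemma 7(i). ∎

**Theorem 2.** *Assume (H), and let $\varepsilon\in(0,\frac12)$. No randomized quasi-polynomial-time algorithm distinguishes the following two cases, even for bipartite graphs with fewer than $2n$ edges.*

*(a) Deleting some set of at most $k$ nodes leaves only components with at most $n^\varepsilon$ nodes.*

*(b) Deleting any set of at most $k(\log n)^{1/2-\varepsilon}$ nodes leaves a component with at least $n^{1-\varepsilon}$ nodes.*

*Hence, for the* CNP *with unit costs, no such algorithm has both budget factor $(\log n)^{1/2-\varepsilon}$ and objective factor $n^{1-\varepsilon}$.*

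*Proof.* We prove (a) and (b) with $3\varepsilon$ in place of $\varepsilon$. Take $T=\lceil\log N\rceil$ and a prime $q\in[256T^4,512T^4]$. Put $Z=|U|^{T+1}T!\,q^{T^2}$, so that $\log Z=O(T^2\log T)$. In Lemma 8, take the least multiple $m$ of $T$ with $q^{(T-1)m}\ge Z^{1/\varepsilon}$. Then
$$Z\le n_0^\varepsilon\qquad\text{and}\qquad\log n_0=O(T^2\log T).$$

Each tag lies in the cores of at most $Z$ nodes. The cores of adjacent nodes share an item, so $G$ has maximum degree at most $TZ$. Hence $n\le n_0(1+TZ)\le n_0Z^2$.

In the YES case, Lemma 6 leaves components with at most $Z$ original nodes. In $G'$ they have at most $Z^3\le n^{3\varepsilon}$ nodes.

In the NO case, Lemma 9 shows that $n_0/4$ deletions leave a component with at least $n_0/Z\ge n/Z^3\ge n^{1-3\varepsilon}$ nodes. Since $\log n=O(T^2\log T)$, inequality (3) gives $n_0/4\ge k(\log n)^{1/2-3\varepsilon}$ for large $s$.

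Here $\log n=O(s^{3\eta})$. As before, a quasi-polynomial-time algorithm would contradict (H) once $\eta$ is small enough.

Finally, the YES case leaves at most $n^{1+3\varepsilon}$ connected pairs, and the NO case leaves at least $n^{2-6\varepsilon}/4$. Since $\varepsilon$ is arbitrary, the last statement follows. ∎

## 5. CONCLUSION

Under Assumption (H), we have determined the exponent of the budget increase needed to detect critical nodes with pair costs. A factor $O(\log n)$ suffices, and a factor $(\log n)^{1-\varepsilon}$ does not. In this worst-case sense, the linear relaxation of the formulation in [3] is essentially optimal among efficient methods, even on sparse graphs. Our reductions take time quasi-polynomial in $N$, so the subexponential assumption is inherited entirely from Theorem K.

For unit costs we have not determined the exponent. Under (H), the objective is almost inapproximable with budget factor $(\log n)^{1/2-\varepsilon}$, while it can be approximated within two with budget factor $O(\log n)$. The range between them remains open. Our instances also have unbounded maximum degree, so the results do not apply to bounded-degree graphs or to edge deletion.
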